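# Decoding Without Candidates: The Cost of Inference for Structured Prediction with Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of surrogate kernel methods for structured prediction assume that a pre-image problem is solved exactly over an exponentially large output space. Implementations scan a list of candidates instead. We determine the cost of obtaining these guarantees without such a list. For every radial output kernel, at every bandwidth, we reduce inference to linear decoding: a spanning tree, an assignment, or more generally a nearest-point query. A budget of $T$ queries adds about $(\log T)^{-1/\gamma}$ to the statistical rate, where $\gamma$ is the capacity exponent of the output covariance. Under a margin condition with constant $\kappa$, the added error disappears, and a fast rate holds with $e^{\tilde O(1/\kappa)}\mathrm{poly}(n)$ queries. These query counts depend on neither the dimension nor the size of the output space. Lower bounds valid for all learning algorithms show that both exponents are optimal up to logarithmic factors.

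## 1 INTRODUCTION

Output kernels give a common treatment to the prediction of sets, trees, matchings and molecules. One embeds the outputs in a Hilbert space, solves a regression problem there, and maps the predicted vector back to an output (Weston et al., 2002; Cortes et al., 2005; Brouard et al., 2016). The excess risk is then controlled by the regression error, whatever the number of outputs (Ciliberto et al., 2020).

The last step, called the pre-image problem, is the weak point of this theory. El Ahmad et al. (2024) showed that sketching the input kernel accelerates training, and that sketching the output kernel lowers the cost of scoring a candidate. Their risk bound, however, concerns a maximization over the whole output space, while their inference time is proportional to the length of a candidate list. The two describe the same predictor only if the list contains a maximizer.

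Other approaches cover particular situations. Fixed-point iterations (Mika et al., 1999) find local optima, and branch and bound (Giguère et al., 2015) has no polynomial running time guarantee. Approximation schemes exist for the mode of a kernel density estimate (Lee et al., 2021; Luo et al., 2023), but they need nonnegative weights and an unconstrained domain. Ridge regression produces weights of both signs, and structured outputs are constrained by definition.

In contrast, *linear* objectives can be optimized efficiently over many output spaces. We therefore ask how much harder inference becomes when a linear loss is replaced with a kernel loss. The answer is governed by the spectrum that controls output sketching. Our contributions are the following.

- We give a deterministic decoder for all radial output kernels and all finite output spaces with a nearest-point oracle. It searches a small output sketch in place of the output space.
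- We prove that $T$ oracle calls give excess risk $n^{-1/(2(1+\gamma_{\mathcal X}))}+(\log T)^{-1/\gamma_{\mathcal Y}}$, up to powers of $\log\log T$. To our knowledge, this is the first consistent polynomial-time method at this level of generality.
- We obtain the fast rate $n^{-1/(1+\gamma_{\mathcal X})}$ in polynomial time under a margin condition. Without that condition, the same rate holds with respect to any fixed multiple, larger than one, of the Bayes risk.
- We prove matching lower bounds on the number of oracle calls. For multi-label prediction with a Gaussian kernel, we also show that the usual assumptions do not allow polynomial rates in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Notations.** The eigenvalues of a positive operator $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. The Poisson weights are $\pi_j(t)=e^{-t}t^j/j!$. The letter $C$ denotes absolute constants that may change between occurrences, and $\tilde O$ hides logarithmic factors.

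## 2 BACKGROUND

We recall the surrogate approach, then describe the kernels we consider and how the output space is accessed.

**Surrogate kernel regression.** Let $\mathcal Y\subset\mathbb R^d$ be finite, and let $k$ be a kernel on $\mathbb R^d$ with $k(y,y)=1$ and feature map $\psi$. For a distribution $\rho$ on $\mathcal X\times\mathcal Y$, the loss and the risk are
$$\ell(z,y)=\|\psi(z)-\psi(y)\|^2,\qquad \mathcal R(f)=\mathbb E\,\ell(f(x),y).$$
The Bayes predictor $f^*(x)$ maximizes $\langle h^*(x),\psi(z)\rangle$ over $z\in\mathcal Y$, where $h^*(x)=\mathbb E[\psi(y)\mid x]$.

Given $n$ i.i.d. pairs and an input kernel with feature map $\psi_{\mathcal X}$ and Gram matrix $K_X$, ridge regression estimates $h^*$ by
$$\hat h(x)=\sum_{i=1}^n\alpha_i(x)\psi(y_i),\qquad \alpha(x)=(K_X+n\lambda I)^{-1}\big(k_{\mathcal X}(x,x_i)\big)_{i\le n}.$$
The pre-image problem is to maximize $\langle\hat h(x),\psi(z)\rangle$ over $\mathcal Y$.

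**Radial output kernels.** We call $k$ *radial* if
$$k(y,y')=\varphi(\|y-y'\|^2),\qquad \varphi(t)=\int e^{-st}\,d\mu(s),$$
for a probability measure $\mu$ on $(0,\infty)$. By Schoenberg (1938), these are exactly the normalized continuous profiles that vanish at infinity and are positive definite in every dimension. They include the Gaussian, Laplace, Matérn and inverse multiquadric kernels. On binary vectors of fixed weight, the Tanimoto and Gaussian–Tanimoto losses are multiples of losses in this class.

**Linear decoding.** We access $\mathcal Y$ only through an oracle
$$\mathsf N(q)\in\arg\min_{z\in\mathcal Y}\|z-q\|,\qquad q\in\mathbb R^d .$$
This is the decoder of the linear output kernel. If $\mathcal Y\subset\{0,1\}^d$, it maximizes $\langle 2q-\mathbf 1,z\rangle$. It is thus efficient for label sets, spanning trees, matchings and paths in acyclic graphs.

Running times count operations on real numbers. Elementary functions and quantiles of $\mu$ have unit cost, and symmetric eigendecompositions have polynomial cost.

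This oracle is too weak to solve general pre-image problems, even approximately. The proof is in Appendix D.

**Proposition 1 (Pre-images are out of reach).** *For every radial kernel there is $c_1>0$ with the following property. Let $d\ge3$, and consider a randomized algorithm making at most $e^{(d-1)/32}/4$ oracle calls. On some $\mathcal Y\subset\mathbb R^d$, with given $y_1,y_2\in\mathcal Y$, it fails with probability at least $1/2$ to maximize $\langle-\psi(y_1)-\psi(y_2),\psi(z)\rangle$ over $\mathcal Y$ to within $c_1$.*

A decoder must therefore use more than the expression of $\hat h(x)$. Ours uses the fact that $\hat h(x)$ is close to the mean embedding of a probability distribution, although that distribution is unknown and cannot be sampled.

## 3 SKETCHED REWEIGHTED DECODING

Fix a test input. Write $\hat h=\sum_i\alpha_i\psi(y_i)$, and set $\hat{\mathbb E}[g]=\sum_i\alpha_ig(y_i)$ for any function $g$.

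**A quadratic minorant.** For $|u|\le1$ and $t\ge0$, Lemma 1 gives
$$0\;\le\; e^{-t}-u^2\,(1-\log u^2-t)\;\le\;(2+t)\,(u-e^{-t/2})^2 .\tag{1}$$
Take $t=s\|y-z\|^2$, let $u$ depend on $y$, and average over a distribution of $y$. This bounds the expected kernel from below by an isotropic concave quadratic in $z$, which one oracle call maximizes.

The bound is nearly tight at the best output $z^*$ if $u$ is close in mean square to $e^{-s\|y-z^*\|^2/2}$. We do not know $z^*$, but we can guess this function inside a low-dimensional sketch. The error in (1) is *quadratic* in the sketching error, which is what yields the optimal exponent.

**Square-root features.** Let $\Phi_s$ be a feature map of $e^{-s\|y-y'\|^2/2}$. For any centre $c\in\mathbb R^d$, one may take $\Phi_s=\bigoplus_{j\ge0}\Phi_{s,j}$ with
$$\Phi_{s,j}(y)=e^{-s\|y-c\|^2/2}\sqrt{s^j/j!}\;(y-c)^{\otimes j},\qquad \|\Phi_{s,j}(y)\|^2=\pi_j(s\|y-c\|^2).\tag{2}$$
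Different centres give isometric realizations.

**Sketches.** The parameters are an integer $m\ge1$ and tolerances $0<\eta\le\epsilon\le1/(3m)$. Put $L=\log(1/\epsilon)>1$ and $J=\lceil30L\rceil$.

The *sketch* of a finite-rank self-adjoint operator $\hat M$ is the span of the eigenvectors of its $2m$ nonzero eigenvalues of largest modulus, or of all of them if there are fewer. Let $\mathrm{Net}(\hat M)$ consist of the points of the unit ball of the sketch whose coordinates in this eigenbasis are multiples of $\epsilon/\sqrt{2m}$. It is an $\epsilon$-net of that ball, with at most $e^{CmL}$ elements.

**Sketched Reweighted Decoding (SRD).** The decoder has four steps. Any computation that meets a nonpositive denominator is discarded.

**0. Scales.** Let $S=\lceil(1+\|\alpha\|_1)^2/\eta^2\rceil$. Replace $\mu$ by the empirical measure of its quantiles of orders $(i-\frac12)/S$, $1\le i\le S$. We call these atoms *scales*.

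**1. Centres.** Let $\hat\Sigma_s=\hat{\mathbb E}[\Phi_s\otimes\Phi_s]$ and $p=3+\lceil\log_2(1+\|\alpha\|_1)\rceil$. Consider every scale $s$, every $V=\sum_i\beta_i\Phi_s(y_i)$ in $\mathrm{Net}(\hat\Sigma_s)$, and every starting point $c\in\{y_1,\dots,y_n\}$. For $R=2^p\sqrt{2L},\,2^{p-1}\sqrt{2L},\dots,8\sqrt{2L}$ in turn, update
$$c\leftarrow\frac{\sum_{i,l}\beta_i\beta_lW(y_i,y_l)\,y_i}{\sum_{i,l}\beta_i\beta_lW(y_i,y_l)},\qquad W(y,y')=e^{-\frac s2\|y-y'\|^2-\frac s{R^2}\langle y-c,\,y'-c\rangle}.\tag{3}$$
Collect the final points in a list $\mathcal C$.

**2. Proposals.** Let $z_0$ be the current output. Consider every $c\in\mathcal C\cup\{z_0\}$, every scale $s_0$, and every $r>0$ such that $s_0r^2$ is a multiple of $\eta^2$ not exceeding $19L$. Using (2) at the centre $c$, form
$$\hat M_j=\int_{s\le s_0}\pi_j(sr^2)\,\hat{\mathbb E}[\Phi_{s,j}\otimes\Phi_{s,j}]\,d\mu(s),\qquad 1\le j\le J .$$
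For every $(U_1,\dots,U_J)\in\prod_j\mathrm{Net}(\hat M_j)$, with $U_0=1$, set
$$u_s(y)=\sum_{j=0}^J\sqrt{\pi_j(sr^2)}\,\langle U_j,\Phi_{s,j}(y)\rangle,\qquad w(y)=\int_{s\le s_0}s\,u_s(y)^2\,d\mu(s).$$
For every positive multiple $\omega$ of $\eta$ not exceeding $105L$, propose
$$z'=\mathsf N\!\left(\frac{\sum_i\alpha_iw(y_i)\,y_i+\omega r^{-2}c}{\sum_i\alpha_iw(y_i)+\omega r^{-2}}\right).\tag{4}$$

**3. Ascent.** Start from $z_0=\mathsf N(y_1)$. While some proposal increases $\hat{\mathbb E}[k(\cdot,y)]$ by more than $\eta$, move to it and repeat Step 2. Return the last output $\hat z$.

All these operators are handled through $n\times n$ Gram matrices, so no tensor is ever formed. Unlike the output sketch of El Ahmad et al. (2024), ours depend on the test input.

**Table 1.** Guarantees of SRD and lower bounds for all algorithms, with $r_n=n^{-1/(2(1+\gamma_{\mathcal X}))}$. Constants and logarithms are omitted from the risks. Theorem 2 specifies the kernels covered by the last column.

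| Condition on the outputs | Excess risk | Calls made by SRD | Calls needed |
|---|---|---|---|
| Capacity $\gamma_{\mathcal Y}$ | $r_n+\epsilon$ | $e^{\tilde O(\epsilon^{-\gamma_{\mathcal Y}})}\mathrm{poly}(n)$ | $e^{\Omega(\epsilon^{-\gamma_{\mathcal Y}})}$ |
| None | $r_n^2/\kappa+\kappa\,\mathcal R(f^*)$ | $e^{\tilde O(1/\kappa)}\mathrm{poly}(n)$ | $e^{\Omega(1/\kappa)}$ |
| Margin $\kappa$ | $r_n^2/\kappa$ | $e^{\tilde O(1/\kappa)}\mathrm{poly}(n)$ | $e^{\Omega(1/\kappa)}$ |

## 4 THEORETICAL ANALYSIS

We first state the assumptions. We then give a deterministic guarantee for SRD, deduce learning rates, and prove that the cost is necessary. The first two assumptions are taken from El Ahmad et al. (2024).

**Assumption 1 (Attainability).** $k_{\mathcal X}(x,x)\le1$, and $h^*(x)=H\psi_{\mathcal X}(x)$ for a Hilbert–Schmidt operator $H$.

**Assumption 2 (Capacity).** The operators $C_{\mathcal X}=\mathbb E[\psi_{\mathcal X}\otimes\psi_{\mathcal X}]$ and $C_{\mathcal Y}=\mathbb E[\psi\otimes\psi]$ satisfy $\mathrm{Tr}\,C_{\mathcal X}^{\gamma_{\mathcal X}}\le Q$ and $\mathrm{Tr}\,C_{\mathcal Y}^{\gamma_{\mathcal Y}}\le Q$, with $\gamma_{\mathcal X},\gamma_{\mathcal Y}\in(0,1]$.

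Assumption 2 always holds with exponents equal to $1$. We use the following known bound (Ciliberto et al., 2020; it is the unsketched term in Theorem 1 of El Ahmad et al., 2024). Under both assumptions, if $\lambda=n^{-1/(1+\gamma_{\mathcal X})}\ge\frac9n\log\frac n\delta$, then with probability $1-\delta$,
$$\Delta_n:=\mathbb E_x\big[\|\hat h(x)-h^*(x)\|^2\big]^{1/2}\lesssim\log(4/\delta)\,n^{-\frac1{2(1+\gamma_{\mathcal X})}}.\tag{5}$$
Here and below, $\lesssim$ hides factors that depend only on the constants in these two assumptions.

**Assumption 3 (Margin, optional).** For all $f:\mathcal X\to\mathcal Y$, $\ \kappa\,\mathbb E\,\ell(f(x),f^*(x))\le\mathcal R(f)-\mathcal R(f^*)$.

For two classes this is Massart's condition. If $\mathcal Y\subset\{0,1\}^d$, then $\ell$ is a metric, and the condition holds whenever one output has conditional probability at least $(1+\kappa)/2$ at every input.

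**Decoding guarantee.** For a distribution $P$ on $\mathcal Y$, let $\mathcal R_P(z)=\mathbb E_P\,\ell(z,y)$. Let
$$\tau_m(P)=\min_{\operatorname{rank}\Pi\le m}\mathbb E_P\|(I-\Pi)\psi(y)\|^2=\sum_{j>m}\sigma_j\big(\mathbb E_P[\psi\otimes\psi]\big)$$
be the least reconstruction error of an orthogonal projection of rank $m$. The next result needs none of the assumptions above.

**Theorem 1 (SRD decoding bound).** *Let $k$ be any radial kernel and $\mathcal Y\subset\mathbb R^d$ any finite set. SRD makes at most*
$$N=e^{CmL^2}\big(n(1+\|\alpha\|_1)/\eta\big)^C$$
*oracle calls and $Nd$ other operations. For every distribution $P$ on $\mathcal Y$ and every $z\in\mathcal Y$, its output satisfies*
$$\mathcal R_P(\hat z)-\mathcal R_P(z)\le CL^3\left(\frac{\min\{\ell,\tau_m(P)\}}m+\epsilon\,\ell+\Delta\sqrt\ell+\eta\right),$$
*where $\ell=\ell(\hat z,z)$ and $\Delta=\|\hat h-\mathbb E_P\psi(y)\|$.*

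*Proof sketch.* The tensor square of $\Phi_s$ is a feature map of $e^{-s\|y-y'\|^2}$. Hence $\hat h$ estimates the covariances of the square-root features in Hilbert–Schmidt norm. At each scale that contributes noticeably to the score of $z$, Step 1 finds a centre within $O(\sqrt L)$ bandwidths of $z$ (Appendix B). Around that centre, the ideal functions $u_s$ have degree $O(L)$, and one point of the nets approximates them at all coarser scales at once. Inequality (1) then shows that (4) is almost as good as $z$. The term in $\omega$ absorbs the effect of the signed weights (Appendix C). ∎

**Learning rates.** Let $\hat f(x)$ be the output of SRD on $\hat h(x)$.

**Corollary 1 (SRD learning rates).** *Under Assumptions 1 and 2, with $\lambda$ as in (5), the following hold with probability $1-\delta$.*

*(a) For every $m\ge2$, SRD with $\epsilon=\eta=m^{-1/\gamma_{\mathcal Y}}/3$ makes $e^{O(m\log^2m)}\mathrm{poly}(n)$ calls per prediction, and*
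$$\mathcal R(\hat f)-\mathcal R(f^*)\lesssim\log^3(m)\Big(\log(4/\delta)\,n^{-\frac1{2(1+\gamma_{\mathcal X})}}+m^{-1/\gamma_{\mathcal Y}}\Big).$$

*(b) For every $\kappa\in(0,\frac12]$, SRD can be tuned to make $e^{O(\kappa^{-1}\log^5(2/\kappa))}\mathrm{poly}(n)$ calls per prediction, with*
$$\mathcal R(\hat f)-(1+4\kappa)\,\mathcal R(f^*)\lesssim\frac{\log^6(2/\kappa)\log^2(4/\delta)}\kappa\;n^{-\frac1{1+\gamma_{\mathcal X}}}.$$

*(c) If Assumption 3 holds with this $\kappa$, the right-hand side of (b) also bounds $\mathcal R(\hat f)-\mathcal R(f^*)$.*

*Proof.* The inequality $\sqrt t/(t+\lambda)\le1/(2\sqrt\lambda)$ gives $\|\alpha(x)\|_2\le1/(2\sqrt{n\lambda})$. Hence $\|\alpha(x)\|_1\le\sqrt n$, and the cost in Theorem 1 is polynomial in $n$.

As a minimum of linear functions of $P$, $\tau_m$ is concave. Therefore
$$\mathbb E_x\tau_m(\rho(\cdot|x))\le\sum_{j>m}\sigma_j(C_{\mathcal Y})\le Q\,\sigma_m(C_{\mathcal Y})^{1-\gamma_{\mathcal Y}}\le m\,(Q/m)^{1/\gamma_{\mathcal Y}} .$$
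Let $X=\mathcal R(\hat f)-\mathcal R(f^*)$ and $D=\mathbb E\,\ell(\hat f(x),f^*(x))\le2$. Apply Theorem 1 with $P=\rho(\cdot|x)$ and $z=f^*(x)$, and integrate using Cauchy–Schwarz:
$$X\le CL^3\Big(\min\big\{D/m,\,(Q/m)^{1/\gamma_{\mathcal Y}}\big\}+\epsilon D+\Delta_n\sqrt D+\eta\Big).$$
With (5), this gives (a).

Now take $m=\lceil C'\kappa^{-1}\log^3(2/\kappa)\rceil$ with $C'$ a large absolute constant, $\epsilon=1/(3m)$ and $\eta=\min\{\epsilon,1/n\}$. By Young's inequality,
$$X\le\kappa D/2+CL^6(\Delta_n^2+1/n)/\kappa .$$
Part (b) follows from $D\le2\mathcal R(\hat f)+2\mathcal R(f^*)=2X+4\mathcal R(f^*)$. Part (c) follows from $\kappa D\le X$. ∎

Given a budget $T$ exceeding a fixed power of $n$, take $m$ of order $\log T/(\log\log T)^2$ in (a). Up to powers of $\log\log T$, the excess risk is at most
$$n^{-\frac1{2(1+\gamma_{\mathcal X})}}+(\log T)^{-1/\gamma_{\mathcal Y}}.\tag{6}$$
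The first term is the known guarantee for exact decoding. The second is the price of inference.

**Remark 1 (Other estimators).** Theorem 1 sees the learning step only through $\Delta$ and $\|\alpha\|_1$. It applies to any estimator that is a weighted sum of training outputs, including sketched ridge regression, nearest neighbours and forests.

**Lower bounds.** The second term in (6) cannot be improved, by kernel methods or any others. Call an instance *$(\gamma,Q)$-regular* if $\mathcal X$ is a single point with $k_{\mathcal X}=1$, and
$$\mathrm{Tr}\,C_{\mathcal Y}^\gamma\le Q,\qquad \psi(y)\otimes\psi(y)\preceq2Q\,C_{\mathcal Y}^{1-\gamma}\ \text{ almost surely}.$$
Such instances satisfy Assumptions 1 and 2, as well as the embedding property assumed by El Ahmad et al. (2024).

**Theorem 2 (Oracle lower bound).** *Fix a radial kernel and $\gamma\in(0,1]$. If $\gamma<1$, assume that $\int e^{as}d\mu(s)<\infty$ for some $a>0$, as holds for Gaussian and inverse multiquadric kernels. There are $c_1,Q>0$ such that the following holds for all large $T$.*

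*For every randomized algorithm that is given $\rho$ and makes at most $T$ oracle calls in total, there is a $(\gamma,Q)$-regular instance on which, with probability at least $1/2$, its prediction is outside $\mathcal Y$ or has excess risk at least*
$$c_1(\log T)^{-1/\gamma}.$$
*This instance has dimension $O(\log T)$ and satisfies Assumption 3 with $\kappa=\frac{c_1}2(\log T)^{-1/\gamma}$.*

*Proof sketch.* The outputs fluctuate with variance of order $m^{-1/\gamma}$ in each of $m$ directions, which is what the capacity condition allows. By the curvature of the kernel, a point lying in their span has an advantage of the same order. We hide one such point so that each query reveals it with probability $e^{-\Omega(m)}$ (Appendix D). ∎

With $\gamma=1$, Theorem 2 shows that the exponent $1/\kappa$ in Corollary 1(b) and (c) is necessary for *every* radial kernel. A similar obstruction holds when the output space is explicit.

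**Theorem 3 (Multi-label prediction).** *For each $\gamma\in(0,1]$ there are $c_0,c_1,Q>0$ with the following property. Let $\mathcal Y=\{0,1\}^d$ and $k(y,y')=\exp(-4c_0d^{-1/\gamma}\|y-y'\|^2)$. Consider a learner that reaches excess risk $\epsilon=c_1d^{1-2/\gamma}$ with probability $2/3$ on all $(\gamma,Q)$-regular instances.*

*Its total running time is not polynomial in $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it is not $\exp\big(o(\epsilon^{-\gamma/(2-\gamma)})\big)$.*

For $\gamma=1$ this matches Corollary 1(a). For $\gamma<1$, we do not determine the exponent for this particular output space.

## 5 CONCLUSION

Inference with a radial output kernel reduces to linear decoding. In the worst case, the cost of the reduction is exponential in the size of an output sketch, and under a margin condition a sketch of constant size suffices. Our bounds match up to logarithmic factors in the exponent. SRD is designed for the proof and its constants are large; we report no experiments. Whether a few random points of the nets suffice on real data remains to be studied.

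## A PRELIMINARY RESULTS

In Appendices A to C we fix $P$ and write $\mathbb E=\mathbb E_P$ and $\tau_m=\tau_m(P)$. Set
$$F(z)=\mathbb E\,k(z,y),\qquad \hat F(z)=\hat{\mathbb E}\,k(z,y).$$
Then $\mathcal R_P=2-2F$, and for all $z,z'\in\mathbb R^d$,
$$|(\hat F-F)(z)-(\hat F-F)(z')|\le\Delta\sqrt{\ell(z,z')}.\tag{7}$$

**Lemma 1 (Minorant).** *Inequality (1) holds, with $0\log0=0$.*

*Proof.* Put $x=|u|e^{t/2}$. The middle term of (1) equals $e^{-t}g(x)$, where $g(x)=1-x^2+2x^2\log x$. We have $g(1)=0$ and $g'(x)=4x\log x$, so $g\ge0$. On $(0,e^{t/2}]$ we have $g''(x)=4+4\log x\le4+2t$. Taylor's formula at $1$ gives $g(x)\le(2+t)(x-1)^2$, and this extends to $x=0$ by continuity. Finally, $e^{-t}(x-1)^2\le(u-e^{-t/2})^2$. ∎

**Lemma 2 (Sketching error).** *Let $M\succeq0$ have finite rank, and let $\Pi$ project onto the sketch of $\hat M$. Then*
$$\|(I-\Pi)M\|_{\rm op}\le\sigma_{2m+1}(M)+2\|\hat M-M\|_{\rm op},\qquad \sigma_{2m+1}(M)\le\frac1m\sum_{j>m}\sigma_j(M).$$

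*Proof.* The norm of $(I-\Pi)\hat M$ is the $(2m+1)$-th singular value of $\hat M$. Weyl's inequality and the triangle inequality give the first claim. The second holds because the eigenvalues decrease. ∎

For a positive definite kernel $q$, let $K_q$ be the matrix $\big(\sqrt{P(y)}\,q(y,y')\sqrt{P(y')}\big)_{y,y'}$, and let $\tau_m[q]=\sum_{j>m}\sigma_j(K_q)$. For any feature map $\chi$ of $q$, the nonzero eigenvalues of $K_q$ are those of $\mathbb E[\chi\otimes\chi]$. In particular $\tau_m[k]=\tau_m$.

**Lemma 3 (Spectral tails).** *Let $q,q',\Gamma$ be positive definite kernels, with $\Gamma(y,y)=1$. Then $\tau_m[q]+\tau_m[q']\le\tau_m[q+q']$ and $\tau_m[q]\le\tau_m[q\,\Gamma]$.*

*Proof.* By Ky Fan's principle, $\tau_m[q]$ is the minimum of $\mathrm{Tr}((I-Z)K_q)$ over matrices $0\preceq Z\preceq I$ with $\mathrm{Tr}\,Z\le m$. This gives the first claim. Writing $\circ$ for the entrywise product, we have $\mathrm{Tr}((I-Z)(K_q\circ\Gamma))=\mathrm{Tr}((I-Z\circ\Gamma)K_q)$. By the Schur product theorem, $Z\circ\Gamma$ is feasible whenever $Z$ is. This gives the second claim. ∎

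**Reduction to finitely many scales.** The left-hand side in Theorem 1 is at most $2\sqrt\ell$, so we may assume $\Delta\le1$.

Since $s\mapsto e^{-st}$ is monotone with values in $[0,1]$, Step 0 changes $k$ by at most $1/S$ uniformly and keeps its diagonal. It therefore changes $F$ and $\Delta^2$ by at most $\eta^2$, and $\ell$ by at most $2\eta^2$. It changes $K_k$ by at most $\eta^2$ in Frobenius norm and keeps its trace, so it changes $\tau_m$ by at most $\sqrt m\,\eta^2$.

All these changes are absorbed by the term $\eta$ in Theorem 1. From now on, $\mu$ and $k$ are those of Step 0, and $\Delta\le2$.

**Quantities at one scale.** Define
$$\Sigma_s=\mathbb E[\Phi_s\otimes\Phi_s],\qquad\Delta_s=\|\hat\Sigma_s-\Sigma_s\|_{\rm HS},\qquad F_s(z)=\mathbb E\,e^{-s\|y-z\|^2}=\langle\Phi_s(z),\Sigma_s\Phi_s(z)\rangle .$$
Since $\Phi_s\otimes\Phi_s$ is a feature map of $e^{-s\|y-y'\|^2}$, we have $\int\Delta_s^2\,d\mu=\Delta^2$. Also $\mathrm{Tr}\,\Sigma_s=1$. Lemmas 2 and 3, with $q=\Gamma=e^{-s\|y-y'\|^2/2}$, give
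$$\sigma_{2m+1}(\Sigma_s)\le\frac1m,\qquad\int\sigma_{2m+1}(\Sigma_s)\,d\mu\le\frac{\tau_m}m.\tag{8}$$

## B LOCATING THE CENTRES

**Lemma 4 (Centres).** *Let $\vartheta_s=\sigma_{2m+1}(\Sigma_s)+2\Delta_s+2\epsilon$. If $F_s(z)\ge100\,\vartheta_s$ for a scale $s$, then some $c\in\mathcal C$ satisfies $s\|c-z\|^2\le18L$.*

*Proof.* Rescale so that $s=1$, drop the index $s$, and put $R_0=\sqrt{2L}$.

**A good net point.** Let
$$V^*=\Sigma\,\Phi(z)=\mathbb E\big[e^{-\|y-z\|^2/2}\,\Phi(y)\big],$$
and let $V^\circ$ be the same expectation restricted to the event $\|y-z\|\le R_0$. Then $\|V^*\|\le1$ and $\|V^*-V^\circ\|\le\epsilon$. Moreover $\|V^*\|\ge\langle\Phi(z),V^*\rangle\ge100\vartheta$, so $\|V^\circ\|\ge99\vartheta$.

Choose $V\in\mathrm{Net}(\hat\Sigma)$ within $\epsilon$ of the projection of $V^*$ onto the sketch. By Lemma 2,
$$\|V-V^\circ\|\le\vartheta\le\|V^\circ\|/99 .$$
The update (3) is unchanged when $V$ is multiplied by a scalar. We may thus rescale both vectors so that $\|V^\circ\|=1$.

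**A good starting point.** The hypothesis implies $\hat{\mathbb E}\,e^{-\|y-z\|^2}\ge\epsilon$. Hence some $y_i$ satisfies $\|y_i-z\|^2\le L+\log\|\alpha\|_1$. Starting from $c=y_i$, the condition
$$\|c-z\|+R_0\le R\tag{9}$$
holds for $R=2^pR_0$. We show that an update with $R\ge8R_0$ turns (9) into the same condition for $R/2$.

**One update.** Use (2) at the current centre, and put $\theta=1-R^{-2}$. For vectors $Z=\bigoplus_jZ_j$ and $Z'=\bigoplus_jZ'_j$, define a scalar $A(Z,Z')$ and a vector $B(Z,Z')\in\mathbb R^d$ by
$$A(Z,Z')=\sum_j\theta^j\langle Z_j,Z'_j\rangle,\qquad\langle B(Z,Z'),a\rangle=\sum_j\theta^j\sqrt{j+1}\,\langle Z_{j+1},Z'_j\otimes a\rangle\quad(a\in\mathbb R^d).$$
These bilinear maps have norms at most $1$ and $R$, because $(j+1)\theta^{2j}\le\sum_{i\le j}\theta^i\le R^2$. Summing the exponential series gives
$$A(\Phi(y),\Phi(y'))=W(y,y'),\qquad B(\Phi(y),\Phi(y'))=W(y,y')\,(y-c).$$
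Thus (3) replaces $c$ by $c'=c+B(V,V)/A(V,V)$.

Write $A^\circ=A(V^\circ,V^\circ)$ and $B^\circ=B(V^\circ,V^\circ)$. The vector $V^\circ$ is a nonnegative combination of features of points within $R_0$ of $z$, hence within $R$ of $c$. For two such points, $W(y,y')\ge e^{-1}\langle\Phi(y),\Phi(y')\rangle$. It follows that $A^\circ\ge e^{-1}$, and that $c^\circ=c+B^\circ/A^\circ$ is a convex combination of these points. In particular $\|c^\circ-z\|\le R_0$ and $\|B^\circ/A^\circ\|\le R$.

Passing from $V^\circ$ to $V$ changes $A$ by at most $2/99+1/99^2\le1/49$, and $B$ by at most $R/49$. Therefore $A(V,V)>0$ and
$$\|c'-c^\circ\|\le\frac{2R/49}{e^{-1}-1/49}\le\frac R4 .$$
Hence $\|c'-z\|+R_0\le R/4+2R_0\le R/2$, as required. After the last update, $\|c-z\|\le3R_0=\sqrt{18L}$. ∎

## C SRD DECODING BOUND

**Lemma 5 (One round).** *Let $z_0,z\in\mathcal Y$, put $\ell=\ell(z_0,z)$, and set*
$$\mathcal E=\frac{\min\{\ell,\tau_m\}}m+\epsilon\,\ell+\Delta\sqrt\ell+\eta .$$
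*Some $z'$, equal to $z_0$ or proposed in Step 2, satisfies $\hat F(z)-\hat F(z')\le CL^3\mathcal E$.*

*Proof.* Let $c$ be the point of $\mathcal C\cup\{z_0\}$ nearest to $z$, and let $v=z-c$. Then $\ell(c,z)\le\ell$. Call a scale *coarse* if $s\|v\|^2\le18L$, and *fine* otherwise.

**Fine scales.** At a fine scale, $1\le2(1-e^{-s\|v\|^2})$, so $\mu(\text{fine})\le\ell$. By Lemma 4 and the choice of $c$, we also have $F_s(z)<100\vartheta_s$. With (8) and Cauchy–Schwarz,
$$\int_{\rm fine}F_s(z)\,d\mu\le200\,\mathcal E.\tag{10}$$
If all scales are fine, then $z'=z_0$ works, by (7), (10) and $F(z_0)\ge0$.

Otherwise, let $s_0$ be the largest coarse scale. Let $s_0r^2$ be the least positive multiple of $\eta^2$ that is at least $s_0\|v\|^2$. For all $s\le s_0$,
$$0\le sr^2-s\|v\|^2\le\eta^2,\qquad sr^2\le19L .$$
All remaining integrals in this proof are over $s\le s_0$. Put
$$b=\int(1-e^{-sr^2})\,d\mu+\mu(\text{fine}).$$
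Then $1-\varphi(r^2)\le b\le\min\{1,\ell+\eta^2\}$. Using $\Delta\le2$ and $x\le(1+x)(1-e^{-x})$, we get
$$\frac{\min\{b,\tau_m\}}m+\epsilon b+\Delta\sqrt b\le C\mathcal E,\qquad\int sr^2\,d\mu\le20Lb.\tag{11}$$

**Choice of the net points.** Define $M_j$ like $\hat M_j$, with $\mathbb E$ in place of $\hat{\mathbb E}$. The operator $\mathbb E[\Phi_{s,j}\otimes\Phi_{s,j}]$ is a diagonal block of $\Sigma_s$, and $\sum_{j\ge1}\pi_j(sr^2)=1-e^{-sr^2}$. Hence
$$\sum_{j=1}^J\mathrm{Tr}\,M_j\le b,\qquad\sum_{j=1}^J\|\hat M_j-M_j\|_{\rm op}\le\int(1-e^{-sr^2})\,\Delta_s\,d\mu\le\Delta\sqrt b .$$

We claim that $\sigma_{2m+1}(M_j)\le\tau_m/m$. Consider the positive definite kernel
$$\Omega(y,y')=\int\pi_j(sr^2)\,\frac{s^j}{j!}\,e^{-s\|y-c\|^2/2}\,e^{-s\|y'-c\|^2/2}\,\langle\Phi_s(y),\Phi_s(y')\rangle\,d\mu .$$
Its diagonal is positive; let $\Gamma$ be its normalization to unit diagonal. We have $M_j=\mathbb E[\chi\otimes\chi]$ for $\chi(y)=\Omega(y,y)^{1/2}(y-c)^{\otimes j}$. If $q$ is the kernel of $\chi$, then
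$$(q\,\Gamma)(y,y')=\int\pi_j(sr^2)\,\langle\Phi_{s,j}(y),\Phi_{s,j}(y')\rangle\,\langle\Phi_s(y),\Phi_s(y')\rangle\,d\mu .$$
Since $\pi_j\le1$ and $\Phi_{s,j}$ is a component of $\Phi_s$, the kernel $k-q\,\Gamma$ is positive definite. Lemma 3 gives $\tau_m[q]\le\tau_m[q\,\Gamma]\le\tau_m$, and Lemma 2 proves the claim.

Put $\bar v=v/r$, so that $\|\bar v\|\le1$. Choose $U_j\in\mathrm{Net}(\hat M_j)$ within $\epsilon$ of the projection of $\bar v^{\otimes j}$ onto the sketch, and let $D_j=U_j-\bar v^{\otimes j}$. By Lemma 2,
$$\langle D_j,M_jD_j\rangle\le2\epsilon^2\,\mathrm{Tr}\,M_j+\frac{2\min\{\mathrm{Tr}\,M_j,\tau_m\}}m+4\|\hat M_j-M_j\|_{\rm op}.$$
Summing and using (11),
$$\sum_{j=1}^J\langle D_j,M_jD_j\rangle\le CL\,\mathcal E.\tag{12}$$

**Approximation of the ideal weights.** Write $t=s\|y-c\|^2$, $t'=s\|y-z\|^2$ and $g_s(y)=e^{-t'/2}$. Then $2+t'\le38L+2t$. We prove that
$$\int\mathbb E\big[(2+t')(u_s-g_s)^2\big]\,d\mu\le CL^3\mathcal E.\tag{13}$$
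The exponential series gives
$$\sum_{j\ge0}\sqrt{\pi_j(sr^2)}\,\langle\bar v^{\otimes j},\Phi_{s,j}(y)\rangle=e^{-s(r^2-\|v\|^2)/2}\,g_s(y).$$
Hence $u_s-g_s=e_1-e_2-e_3$, where
$$e_1=\sum_{j=1}^J\sqrt{\pi_j(sr^2)}\,\langle D_j,\Phi_{s,j}\rangle,\qquad e_2=\sum_{j>J}\sqrt{\pi_j(sr^2)}\,\langle\bar v^{\otimes j},\Phi_{s,j}\rangle,\qquad0\le e_3\le\eta^2g_s .$$
We bound their contributions to (13) separately.

*Term $e_1$.* We have $e_1^2\le J\sum_{j=1}^J\pi_j(sr^2)\langle D_j,\Phi_{s,j}\rangle^2$. On the event $t\le4J$ we have $2+t'\le CL$, so (12) bounds the contribution by $CL^3\mathcal E$.

On the event $t>4J$, use $2+t'\le3t$, $\|D_j\|\le2$ and $\pi_j(t)\le2^je^{-t/2}$. Since $t\,2^Je^{-t/2}\le2(2/e)^J\le2\epsilon$ there, the contribution is at most $24J\epsilon b$.

*Term $e_2$.* Put $x=sr^2\le19L$. By Cauchy–Schwarz,
$$e_2^2\le\sum_{j>J}(j+1)\pi_j(x)\cdot\sum_{j\ge0}\frac{\pi_j(t)}{j+1}.$$
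The second factor is $(1-e^{-t})/t\le\min\{1,1/t\}$. The first is at most $2x\sum_{j\ge J}\pi_j(x)\le2x\,2^{-J}e^x\le2x\epsilon$. Thus $(2+t')e_2^2\le80L\epsilon\,sr^2$, and by (11) the contribution is at most $CL^2\epsilon b$.

*Term $e_3$.* We have $(2+t')e_3^2\le\eta^4(2+t')e^{-t'}\le2\eta^4$.

Together with (11), these bounds prove (13).

**The minorant.** We can write $u_s=\langle\bigoplus_{j\le J}\sqrt{\pi_j(sr^2)}\,U_j,\ \Phi_s\rangle$, where the first vector has norm at most $1$. In particular $|u_s|\le1$.

Let $G(z')=\mathbb E[w(y)\|y-z'\|^2]$ and $G_0=\int\mathbb E[u_s^2(1-\log u_s^2)]\,d\mu$. The left inequality in (1) gives $F(z')\ge G_0-G(z')$ for every $z'$. The right inequality, with (10) and (13), gives $F(z)\le G_0-G(z)+CL^3\mathcal E$. Therefore
$$(F+G)(z)-(F+G)(z')\le CL^3\mathcal E\qquad\text{for all }z'\in\mathbb R^d.\tag{14}$$

**From $P$ to the signed weights.** The representation of $u_s$ above gives $|(\hat{\mathbb E}-\mathbb E)[u_s^2]|\le\Delta_s$. For a unit vector $a\in\mathbb R^d$,
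$$\sqrt s\,\langle y-c,a\rangle\,u_s(y)=\sum_{j=0}^J\sqrt{(j+1)\pi_j(sr^2)}\,\langle U_j\otimes a,\Phi_{s,j+1}(y)\rangle .$$
This is a linear form in $\Phi_s(y)$ of norm at most $\sqrt{J+1}$. Hence
$$\big\|(\hat{\mathbb E}-\mathbb E)[s\,u_s^2\,(y-c)]\big\|\le\sqrt{s(J+1)}\,\Delta_s .$$
Integrate, using Cauchy–Schwarz, (11), $sr^2\le19L$ and $J+1\le32L$:
$$r^2\,\big|(\hat{\mathbb E}-\mathbb E)[w]\big|\le20L\Delta\sqrt b,\qquad r\,\big\|(\hat{\mathbb E}-\mathbb E)[w\,(y-c)]\big\|\le26L\Delta\sqrt b.\tag{15}$$

Let $\hat G(z')=\hat{\mathbb E}[w(y)\|y-z'\|^2]$ and $X(z')=\|z'-c\|^2/r^2$. Expanding the square around $c$, (15) gives
$$|(\hat G-G)(z')-(\hat G-G)(c)|\le50L\Delta\sqrt b\,(1+X(z')).$$
The function $1-\varphi$ is concave, increasing and zero at $0$, so $\ell(z',c)\le2b\,(1+X(z'))$. By (7), the function $\Xi=(\hat F-F)+(\hat G-G)$ satisfies
$$|\Xi(z')-\Xi(c)|\le\omega_0\,(1+X(z')),\qquad\omega_0:=52L\Delta\sqrt b\le104L.\tag{16}$$

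**The proposal.** Step 2 tries some $\omega\in(\omega_0,\omega_0+\eta]$. By (15) and $\mathbb E[w]\ge0$, the denominator in (4) is positive. The proposal $z'$ therefore minimizes $\hat G+\omega X$ over $\mathcal Y$. Since $\hat F=(F+G)+\Xi-\hat G$, (14) and (16) yield
$$\hat F(z)-\hat F(z')\le CL^3\mathcal E+\omega\big(2+X(z)+X(z')\big)+\omega\big(X(z)-X(z')\big).$$
As $X(z)\le1$, this is at most $CL^3\mathcal E+4\omega$. By (11), $\omega\le CL\,\mathcal E$, which proves the lemma. ∎

**Proof of Theorem 1.** When SRD stops, no proposal improves $\hat F(\hat z)$ by more than $\eta$. Lemma 5 with $z_0=\hat z$ gives $\hat F(z)-\hat F(\hat z)\le CL^3\mathcal E$ for every $z\in\mathcal Y$. By (7), the same bound holds for $F$, which is the stated inequality.

For the cost, $|\hat F|\le\|\alpha\|_1$, so there are at most $1+2\|\alpha\|_1/\eta$ rounds. The list $\mathcal C$ has at most $Sn\,e^{CmL}$ elements. For each centre, a round tries at most $S$ values of $s_0$, $19L/\eta^2$ values of $r$, $e^{CmLJ}$ tuples $(U_j)$ and $105L/\eta$ values of $\omega$. Each trial, and each run of (3), costs $d\cdot\mathrm{poly}(n,S,J)$ operations. ∎

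## D LOWER BOUNDS

We work in $\mathbb R^K\times\mathbb R^m\times\mathbb R$, with $K\ge0$ and $m\ge2$. Let $\mathcal U$ be a finite $1$-net of the unit sphere of $\mathbb R^m$. Define
$$\mathcal Y_1=\big\{(0,\,u/4,\,\pm\sqrt3/4):u\in\mathcal U\big\},\qquad z^*=(0,\,u^*/2,\,0),\quad u^*\in\{\pm m^{-1/2}\}^m .$$
All these points have norm $1/2$.

**Lemma 6 (A hidden output).** *Fix a finite set $\mathcal Y_0$ and a randomized algorithm making at most $e^{m/32}/4$ calls. There are $u^*$ and a nearest-point oracle for $\mathcal Y_0\cup\mathcal Y_1\cup\{z^*\}$ such that the algorithm outputs $z^*$ with probability at most $1/2$.*

*Proof.* Fix an oracle $\mathsf N_0$ for $\mathcal Y_0\cup\mathcal Y_1$. Let $\mathsf N$ agree with it unless $z^*$ is strictly closer.

For a query $q=(q_0,q_1,q_2)$, some point of $\mathcal Y_1$ has inner product at least $\|q_1\|/8$ with $q$. The two oracles can thus differ only if $\langle q_1,u^*\rangle>\|q_1\|/4$. For uniform $u^*$, Hoeffding's inequality bounds the probability of this event by $e^{-m/32}$.

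A run with $\mathsf N_0$ is independent of $u^*$. It differs from the run with $\mathsf N$ with probability at most $1/4$, and it outputs $z^*$ with probability at most $2^{-m}\le1/4$. Averaging over $u^*$ gives the claim. ∎

**Proof of Proposition 1.** Take $K=0$, $m=d-1$, and $\mathcal Y_0=\{y_1,y_2\}=\{(0,\pm\frac12)\}$. At a point of norm $1/2$ with last coordinate $t$, the objective equals $-\varphi(\frac12-t)-\varphi(\frac12+t)$. This is strictly decreasing in $|t|$, because $\varphi$ is strictly convex. The point $z^*$ has $t=0$, and all other outputs have $|t|\ge\sqrt3/4$. Apply Lemma 6. ∎

**Lemma 7 (Regularity).** *Let $\mu$ and $\gamma$ be as in Theorem 2, and fix $K\ge0$. There are $c_0\in(0,\frac1{16}]$ and $Q$, independent of $m$, with the following property. Put $\zeta=c_0m^{-1/\gamma}$. Any distribution on the cube*
$$\{\pm K^{-1/2}\}^K\times\{\pm\sqrt\zeta\}^m$$
*that is pointwise at least half the uniform distribution gives a $(\gamma,Q)$-regular instance. The first factor is omitted if $K=0$.*

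*Proof.* For signs $\xi,\xi'$, we have $e^{-s\zeta(\xi-\xi')^2}=(1-\theta)+\theta\,\xi\xi'$, with $\theta=(1-e^{-4s\zeta})/2\le2s\zeta$. The first $K$ coordinates satisfy the same identity with $1/K$ in place of $\zeta$.

Multiplying and integrating gives $k(y,y')=\sum_Ia_I\,\chi_I(y)\chi_I(y')$ on the cube. Here the $\chi_I$ are the Walsh characters, $a_I>0$ and $\sum_Ia_I=1$.

We first show that $\sum_Ia_I^\gamma\le Q$. This is clear if $\gamma=1$. Otherwise let $A=\int e^{as}d\mu$. If $I$ contains $j$ of the last $m$ coordinates, then $a_I\le\int(2s\zeta)^jd\mu\le A\,(2\zeta/a)^j\,j!$. Since $\binom mj\,j!\le m^j$,
$$\sum_Ia_I^\gamma\le2^KA^\gamma\sum_{j\ge0}(2c_0/a)^{\gamma j},$$
which is finite and independent of $m$ for $c_0<a/2$.

In the coordinates $\psi(y)=(\sqrt{a_I}\,\chi_I(y))_I$, the diagonal of $C_{\mathcal Y}$ is $\Lambda=\mathrm{diag}(a_I)$. Jensen's inequality gives $\mathrm{Tr}\,C_{\mathcal Y}^\gamma\le\sum_Ia_I^\gamma\le Q$.

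The uniform distribution has covariance operator $\Lambda$, so $\Lambda\preceq2C_{\mathcal Y}$. Also $\langle\psi,\Lambda^{\gamma-1}\psi\rangle=\sum_Ia_I^\gamma\le Q$. By operator monotonicity of $t\mapsto t^{1-\gamma}$,
$$\psi\otimes\psi\preceq Q\Lambda^{1-\gamma}\preceq2Q\,C_{\mathcal Y}^{1-\gamma}.\qquad∎$$

**Proof of Theorem 2.** For a uniform point of $\{\pm K^{-1/2}\}^K$, the squared distance to a fixed vertex tends to $2$ in probability as $K\to\infty$. Fix $K$ so large that the expected value of $\varphi$ at this squared distance is at most $\varphi(7/4)$.

Let $m=\lceil32\log(4T)\rceil$. Let $\mathcal Y_0$ be the cube of Lemma 7, with a last coordinate equal to zero, and let $\mathcal Y=\mathcal Y_0\cup\mathcal Y_1\cup\{z^*\}$. Draw $y$ uniformly from $\mathcal Y_0$, and write its middle block as $\sqrt\zeta\,\xi$. This distribution is regular and does not depend on $u^*$.

Consider $z=(0,u,t)$ of norm $1/2$. With $t_0=\frac54+m\zeta$ and $m\zeta\le\frac1{16}$,
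$$\|y-z\|^2=t_0-2\sqrt\zeta\,\langle\xi,u\rangle\in\big[1,\tfrac{25}{16}\big].$$
The odd moments of $\langle\xi,u\rangle$ vanish, and $\mathbb E\langle\xi,u\rangle^4\le3\|u\|^4$. Taylor's formula gives
$$F(z)=\varphi(t_0)+2\zeta\,\varphi''(t_0)\,\|u\|^2+O(\zeta^2),$$
with a constant that depends only on $\varphi$. Moreover $\varphi''(t_0)\ge\varphi''(2)>0$.

We have $\|u\|^2=1/4$ at $z^*$ and $\|u\|^2=1/16$ on $\mathcal Y_1$. On $\mathcal Y_0$ we have $F\le\varphi(7/4)$, whereas $F(z^*)\ge\varphi(25/16)>\varphi(7/4)$. So for large $m$, every output other than $z^*$ has excess risk at least a constant times $\zeta$, hence at least $c_1(\log T)^{-1/\gamma}$.

Since $\ell\le2$, the stated margin condition follows. Lemma 6 concludes the proof. ∎

**Proof of Theorem 3.** We use the following standard fact. There are constants $D$ and $c_2>0$ such that, in graphs with $d$ vertices and degree at most $D$, finding a cut within $c_2d$ of the maximum is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

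Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that sparse 3-SAT with some constant gap has no randomized subexponential algorithm. The reductions of Papadimitriou and Yannakakis have linear size, so it rules out time $2^{o(d)}$ for the cut problem, after decreasing $c_2$ if needed.

After rescaling, the setting of the theorem is $\mathcal Y=\{\pm\sqrt\zeta\}^d$ with kernel $e^{-\|y-y'\|^2}$ and $\zeta=c_0d^{-1/\gamma}$. Given a graph, split its edge set $E$ greedily into $2D$ matchings, some possibly empty. Draw $y=\sqrt\zeta\,\xi$ as follows.

- With probability $1/2$, draw the sign vector $\xi$ uniformly.
- Otherwise, pick one of the matchings uniformly, and draw $\xi$ uniformly subject to $\xi_i=-\xi_j$ on its edges.

This distribution is easy to sample, and it is regular by Lemma 7 with $K=0$ and $m=d$.

For a sign vector $\xi'$, let $\mathrm{cut}(\xi')$ be the size of the cut it defines. The correlation $\mathbb E\,\xi_i\xi_j$ is $-1/(4D)$ on edges and $0$ on other pairs. Therefore
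$$\mathbb E\langle\xi,\xi'\rangle^2=d+\frac{2\,\mathrm{cut}(\xi')-|E|}{2D}.$$
In each component of the mixture, $\langle\xi,\xi'\rangle$ is a Rademacher sum of variance at most $2d$. Its fourth moment is thus at most $12d^2$. Since $d\zeta\le1/16$,
$$F(\sqrt\zeta\,\xi')=e^{-2d\zeta}\,\mathbb E\cosh\big(2\zeta\langle\xi,\xi'\rangle\big)=F_0+\frac{2e^{-2d\zeta}\zeta^2}D\,\mathrm{cut}(\xi')+O(\zeta^2),$$
where $F_0$ does not depend on $\xi'$.

A prediction with excess risk $\epsilon$ is therefore a cut within $CD(\epsilon/\zeta^2+1)$ of the maximum. For $\epsilon=c_1d^{1-2/\gamma}$, with $c_1$ small and $d$ large, this is at most $c_2d$. Both claims follow, since $d$ is of order $\epsilon^{-\gamma/(2-\gamma)}$. ∎

## E CONTRIBUTIONS AND PREVIOUS WORKS

Several ingredients come from earlier work.

- The left inequality in (1) is the minorization behind mean shift (Fukunaga and Hostetler, 1975) and the pre-image iteration of Mika et al. (1999). Lee et al. (2021) combine one such step with a random projection, for nonnegative weights and unconstrained outputs. The right inequality is a comparison between Kullback–Leibler and Hellinger divergences, of the kind used by Birgé and Massart (1998).
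- Enumerating a net of a low-dimensional subspace is a known technique in approximation algorithms (Arora et al., 2010; Alon et al., 2013). Onn and Rothblum (2004) reduce convex maximization of fixed rank to linear optimization. Chierichetti et al. (2010) give an approximation scheme for the unconstrained Jaccard median.
- A warm start followed by a low-degree expansion appears in agnostic quantum tomography (Bakshi et al., 2025; Arulandu et al., 2026). In that language, (2) is the expansion of a coherent state. Those works optimize over explicit families of states, with an exponent polynomial in the inverse accuracy.
- An error proportional to the distance from the competitor is in the spirit of certified algorithms (Makarychev and Makarychev, 2020).
- The second part of Lemma 3 is due to Bapat and Sunder (1985). Lemma 6 is a hidden-cap argument, classical for convex bodies given by oracles (see Brieden et al., 2001).

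To our knowledge, the following are new.

1. A reduction from kernel decoding to linear decoding that is uniform over output spaces, radial kernels and bandwidths, and that tolerates the signed weights of ridge regression.
2. Its consequences for learning, in particular fast rates in polynomial time on exponentially large output spaces.
3. The identification of the output capacity and the margin as the quantities that determine the cost of inference, with matching lower bounds.
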